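\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\parbasic}[1]{\medskip\noindent\textbf{#1}}

\title{Too Gaussian To Be True:\\
A Short Proof and a Correction of the\\ Uncertainty-Perception Tradeoff}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A restoration model whose outputs look real must pay for this with uncertainty in its error. The main theorem of Cohen, Kligvasser, Rivlin and Freedman (NeurIPS 2024) quantifies the price. It places the least error entropy power at R\'enyi perception level $P$ between $\eta(P)N(X|Y)$ and $\eta(P)N(X_G|Y)$, for an explicit function $\eta$ and all distributions. No proof of this statement at full strength exists, because both inequalities are false. The lower one fails for every Gaussian posterior, in every dimension and at every $P>0$. The upper one fails for thin spherical shells. What the original argument does establish is the version in which both the posterior and the estimator are Gaussian. We prove that version in a few lines, with one quadratic inequality in place of a matrix optimization. We then prove corrected bounds for arbitrary posteriors and estimators, and show that both corrections have the right order. The qualitative conclusions survive: every finite perception level costs extra uncertainty, and perfect perception costs at least a factor of two.
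\end{abstract}

\section{Introduction}
\label{sec:intro}

When a degraded observation $Y$ does not determine the image $X$, a realistic reconstruction has to invent detail. Cohen et al.~\cite{cohen} measure this effect by the uncertainty-perception (UP) function $U(P)$. It is the least entropy power of the error among estimators whose conditional R\'enyi divergence of order $1/2$ from the posterior is at most $P$. Their main result \cite[Theorem~3]{cohen} asserts, for all distributions of $X\in\R^d$ and $Y$, that
\begin{equation}
\label{eq:claim}
\eta(P)\,N(X|Y)\le U(P)\le \eta(P)\,N(X_G|Y),
\qquad
\eta(P)=2e^{2P/d}-\sqrt{(2e^{2P/d}-1)^2-1}.
\end{equation}
Here $N$ is entropy power and $X_G$ is the Gaussian counterpart of $X$.

The aim of this work was a simpler proof of \eqref{eq:claim}. That aim cannot be met in full, since \eqref{eq:claim} is false as stated. We therefore simplify the part that is true, refute the rest, and supply a replacement of the same generality. Our contributions are the following.
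\begin{enumerate}[leftmargin=*]
\item We prove the Gaussian version of \eqref{eq:claim} from Jensen's inequality and a quadratic inequality (Theorem~\ref{thm:gauss}). The proof needs no Lagrangian, no matrix derivatives and no entropy power inequality.
\item We give counterexamples to each inequality in \eqref{eq:claim} (Theorem~\ref{thm:false}). Example~\ref{ex:coin} can be checked with a calculator.
\item We prove, with no Gaussian assumption, that
\[
\big(1+e^{-\sqrt{8P/d}-18P}\big)N(X|Y)\le U(P)\le\big(1+e^{-P}\big)N(X_G|Y)
\]
(Theorem~\ref{thm:general}). This gives \eqref{eq:claim} up to two explicit correction factors, in which only the numerical constants can be improved (Corollary~\ref{cor:repair}).
\end{enumerate}

\section{Related Work}
\label{sec:related}

Our results draw on work about perception tradeoffs and on transport proofs of entropy inequalities.

\parbasic{Perception Tradeoffs}
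Blau and Michaeli~\cite{blau} introduced the tradeoff between distortion and a divergence between distributions. They prove its convexity by choosing at random between two estimators, and our upper bound uses the same device. The UP function, the formula for $\eta$ and the optimal Gaussian estimator are due to Cohen et al.~\cite{cohen}. Their derivation solves the stationarity equations of a Lagrangian over a family of covariance matrices. We know of no other proof of \eqref{eq:claim} and of no earlier correction.

\parbasic{Optimality of Gaussian Reconstructions}
In rate-distortion-perception theory, a Gaussian source has an optimal Gaussian reconstruction under the Wasserstein-2 distance and under one direction of the Kullback--Leibler divergence~\cite{qian}. Serra, Stavrou and Kountouris \cite[Remark~2]{serra} point out that this property does not hold in general for the Hellinger distance, where the Gaussian solution is only an upper bound. The R\'enyi divergence of order $1/2$ is a function of the Hellinger distance, and the first part of Theorem~\ref{thm:false} is the same phenomenon for the UP function.

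\parbasic{Entropy Power Inequalities}
Rioul~\cite{rioul} proved Lieb's form~\cite{lieb} of the entropy power inequality by transporting two Gaussian vectors and rotating them. Courtade, Fathi and Pananjady~\cite{courtade} adapted his argument to study stability. The transport step in our lower bound is Rioul's. Our addition is to let the weight in his final concavity step depend on the two samples, and to choose it so that they become exchangeable. The trace argument in the proof of Theorem~\ref{thm:gauss} is the classical proof of Minkowski's determinant inequality.

\section{Problem Formulation}
\label{sec:formulation}

We work in the setting of \cite{cohen}. An estimator $\hat X$ is independent of $X$ given $Y$. Given $Y=y$, the vectors $X$ and $\hat X$ have densities $p_y$ and $q_y$ on $\R^d$ with finite second moments. The posterior $p_y$ has mean $\mu_y$ and covariance $\Sigma_y$. As in \cite{cohen}, the entropies and log-determinants involved are assumed finite and integrable in $y$. Logarithms are natural. Uncertainty and perception are measured by
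\[
N(Z|Y)=\frac{1}{2\pi e}e^{\frac2d h(Z|Y)},
\qquad
D_{1/2}(X,\hat X|Y)=\E\Big[-2\log\int\sqrt{p_Yq_Y}\Big],
\]
where $p_Y,q_Y$ denote $p_y,q_y$ at $y=Y$. Given $Y=y$, the vector $X_G$ is Gaussian with covariance $\Sigma_y$. Thus $N(X_G|Y)=\exp(\frac1d\E\log\det\Sigma_Y)$, which equals $N(X|Y)$ when the posteriors are Gaussian.

\begin{definition}[\cite{cohen}]
For $0\le P<\infty$, the UP function is
\[
U(P)=\inf\big\{N(\hat X-X|Y)\;:\;D_{1/2}(X,\hat X|Y)\le P\big\}.
\]
\end{definition}

Two descriptions of $\eta$ will be useful. First, $\eta(P)$ is the smaller root of
\begin{equation}
\label{eq:quadratic}
x^2=4e^{2P/d}(x-1).
\end{equation}
Second, define $s\ge0$ by $P=d\log\cosh s$. Then $2e^{2P/d}-1=\cosh 2s$, so
\begin{equation}
\label{eq:s}
\eta(P)=1+e^{-2s}=2e^{P/d-s}.
\end{equation}
As the inverse of an increasing convex function, $s$ is increasing and concave in $P$. Hence $\eta$ is convex and decreases from $2$ to $1$, as stated in \cite{cohen}.

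The following example already contradicts \eqref{eq:claim}.

\begin{example}
\label{ex:coin}
Let $Y=X+W$, with $X$ and $W$ independent standard Gaussian vectors in dimension $d=100$. Toss a fair coin. On heads output a fresh posterior sample, and on tails output the posterior mean. The conditional law of the output dominates $p_y/2$, so $D_{1/2}(X,\hat X|Y)\le\log2$. The error has conditional covariance $\frac32\Sigma_y$, so
\[
N(\hat X-X|Y)\le1.5\,N(X|Y),\qquad\text{whereas}\qquad\eta(\log2)\approx1.79.
\]
Adding a little Gaussian noise on tails gives the estimator a density and keeps the contradiction.
\end{example}

\parbasic{Remark}
The gap in \cite[Appendix~F]{cohen} is the assertion $U_g(P)\le U(P)\le U_G(P)$. The functions $U_g$ and $U_G$ are obtained by replacing $X$ and $\hat X$ with Gaussian vectors of the same entropy and of the same covariance, respectively. These replacements move the objective in the required direction. They also change the divergence, so they need not preserve the constraint.

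\section{The Uncertainty-Perception Tradeoff}
\label{sec:tradeoff}

We first solve the Gaussian problem, then show that its solution does not bound the general one, and finally give bounds that do. The proofs are in the appendices.

\subsection{The Gaussian Tradeoff}

\begin{theorem}
\label{thm:gauss}
Suppose that the posteriors $p_y$ are Gaussian. Among estimators with Gaussian $q_y$ and $D_{1/2}(X,\hat X|Y)\le P$, the minimum of $N(\hat X-X|Y)$ is $\eta(P)N(X|Y)$. It is attained by $q_y=\gN(\mu_y,(\eta(P)-1)\Sigma_y)$.
\end{theorem}

The covariances may depend on $y$ and need not commute. Applied to the two Gaussian surrogates of an arbitrary $X$, the theorem gives
\[
U_g(P)=\eta(P)N(X|Y),\qquad U_G(P)=\eta(P)N(X_G|Y),
\]
which are the two identities computed in \cite{cohen}. The proof is short because, for Gaussians with equal means, the divergence is itself a function of three entropy powers.

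\subsection{Beyond Gaussian Distributions}

\begin{theorem}
\label{thm:false}
Both inequalities in \eqref{eq:claim} fail.
\begin{enumerate}[leftmargin=*]
\item If the posteriors are Gaussian, then $U(P)<\eta(P)N(X|Y)$ for every $d\ge1$ and every $P>0$.
\item Let $Y$ be constant, and let $X$ be rotation invariant with $\|X\|^2$ uniform on $[d-\frac1d,d+\frac1d]$. For all sufficiently large $d$ and $P=\frac1{2d}$,
\[
U(P)>e^{0.1/d}\,\eta(P)N(X_G|Y).
\]
\end{enumerate}
\end{theorem}

In particular, the region that \cite{cohen} calls impossible contains estimators, even for scalar Gaussian denoising.

\subsection{Revisiting the Uncertainty-Perception Plane}

An impossible region does exist, with a different boundary.

\begin{theorem}
\label{thm:general}
For every restoration problem and every $P\ge0$,
\[
\big(1+e^{-\sqrt{8P/d}-18P}\big)N(X|Y)\;\le\;U(P)\;\le\;\big(1+e^{-P}\big)N(X_G|Y).
\]
\end{theorem}

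At $P=0$ this is exactly \eqref{eq:claim}, so the factor of two for perfect perception is correct. At each finite $P$, the ratio $U(P)/N(X|Y)$ is bounded away from $1$, uniformly over distributions and dimensions. In terms of $\eta$, the theorem has the following consequence.

\begin{corollary}
\label{cor:repair}
For every restoration problem and every $P\ge0$,
\[
\big(1+e^{-18P}(\eta(P)-1)\big)N(X|Y)\;\le\;U(P)\;\le\;e^{2/d}\,\eta(P)N(X_G|Y).
\]
The factor $e^{2/d}$ can be dropped if $d\ge4$ and $P\ge16/d$.
\end{corollary}

Both corrections have the right order. By Theorem~\ref{thm:false}, $e^{2/d}$ cannot be replaced with $e^{0.1/d}$. Nor can $e^{-18P}$ be replaced with $e^{-cP}$ for any $c<1$. Indeed, Gaussian posteriors have $U(P)\le(1+e^{-P})N(X|Y)$, while $\eta(P)\to2$ as $d\to\infty$ with $P$ fixed.

More precisely, let $K^*(P,d)$ be the least exponent such that $U(P)\ge(1+e^{-K^*})N(X|Y)$ for all problems in dimension $d$. Since $\log\cosh s\le s^2/2$, we have $2s\ge\sqrt{8P/d}$ in \eqref{eq:s}. Theorems~\ref{thm:gauss} and~\ref{thm:general} therefore give
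\[
\max\big\{\sqrt{8P/d},\,P\big\}\le K^*(P,d)\le\sqrt{8P/d}+18P.
\]
The two sides agree within an absolute factor for all $P$ and $d$, and their ratio tends to $1$ as $Pd\to0$.

\section{Conclusion}

The function $\eta$ is the exact tradeoff for Gaussian posteriors and Gaussian estimators, and it arises there as a root of a quadratic. In general it gives neither of the bounds in \eqref{eq:claim}. It misses the option of randomizing between a realistic output and a concentrated one, whose benefit does not fade with the dimension. With a term of order $P$ added to the exponent, the lower bound holds for all distributions.

\section{Limitations}

Theorem~\ref{thm:gauss} has narrower scope than \eqref{eq:claim}, and Corollary~\ref{cor:repair} has weaker conclusions. Theorem~\ref{thm:false} shows that some such loss is unavoidable. Our claim of greater simplicity concerns Theorem~\ref{thm:gauss}; the general lower bound takes a longer argument. We have not optimized the constants $18$ and $2$, and we do not determine $K^*$ exactly. The counterexample to the upper bound is proved only in large dimension.

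\section{Broader Impact}

A lower bound on uncertainty may be used to decide that a restoration method cannot be improved. Such a decision should not rest on \eqref{eq:claim}, which overstates the unavoidable uncertainty, substantially so in high dimension.

\appendix

\section{Information-Theory Preliminaries}
\label{app:pre}

Write $\phi$ for the standard Gaussian density and $H(t)=-t\log t-(1-t)\log(1-t)$. We use freely that conditioning does not increase entropy, that adding an independent vector does not decrease it, and that $\KL$ obeys data processing~\cite{cover}. We also use the following standard facts.

\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item \textbf{Maximum entropy}~\cite{cover}.
$N(Z)\le(\det\operatorname{Cov}Z)^{1/d}\le\frac1d\E\|Z\|^2$. The first inequality is an equality for Gaussian $Z$.

\item \textbf{Gaussian divergence.}
For Gaussian densities $p,q$ with covariances $\Sigma,\hat\Sigma$ and difference of means $\delta$,
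\[
-2\log\int\sqrt{pq}=\log\frac{\det\frac12(\Sigma+\hat\Sigma)}{\sqrt{\det\Sigma\det\hat\Sigma}}+\frac12\delta^T(\Sigma+\hat\Sigma)^{-1}\delta.
\]

\item \textbf{Donsker--Varadhan inequality.}
If $w\ge0$ and $\E w=1$, then $\E[wF]\le\E[w\log w]+\log\E e^F$. This is Jensen's inequality for $\log(e^F/w)$ under the measure weighted by $w$.

\item \textbf{Smoothing} \cite[Eq.~(3)]{rioul}.
If $Z$ has a density and finite second moments, and $G\sim\phi$ is independent of $Z$, then $h(Z+\varepsilon G)\to h(Z)$ as $\varepsilon\to0$. For $\varepsilon>0$, the density $f$ of $Z+\varepsilon G$ is smooth and positive. The convolution formula gives $|\log f(x)|\le C(1+\|x\|^2)$.

\item \textbf{Knothe map} (\cite{knothe}; \cite[Lemma~1]{rioul}).
For $f$ as in (F4), there is a diffeomorphism $\Phi$ of $\R^d$ with $\Phi(G)\sim f$, whose Jacobian matrix $\Phi'$ is lower triangular with positive diagonal. By change of variables, $\det\Phi'(x)=\phi(x)/f(\Phi(x))$.
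\end{enumerate}

\section{Proof of Theorem~\ref{thm:gauss}}

Let $\Sigma$, $\hat\Sigma$ and $S=\Sigma+\hat\Sigma$ be the covariances of $X$, $\hat X$ and $\hat X-X$ given $Y$. Let $a$, $b$ and $u$ be their conditional entropy powers, so that $a/u=\exp(\frac1d\E\log\det S^{-1}\Sigma)$, and likewise for $b/u$. Jensen's inequality, over $Y$ and over the $d$ positive eigenvalues, gives
\[
\frac au+\frac bu\le\frac1d\E\tr(S^{-1}\Sigma)+\frac1d\E\tr(S^{-1}\hat\Sigma)=1.
\]
Averaging (F2) over $Y$ gives $P\ge d\log\big(u/(2\sqrt{ab})\big)$. Hence
\[
u^2\le4e^{2P/d}\,ab\le4e^{2P/d}\,a(u-a),
\]
so $u/a$ is at least the smaller root $\eta(P)$ of \eqref{eq:quadratic}. For equal means and $\hat\Sigma=(\eta(P)-1)\Sigma$, we have $u=\eta(P)a$, and the divergence equals $P$ by \eqref{eq:quadratic}. \qed

\section{Proof of Theorem~\ref{thm:false}}

\parbasic{Part 1.}
Consider $\hat X=\mu_Y+\Sigma_Y^{1/2}V$, where $V$ has density $q$ and is independent of $(X,Y)$. By affine invariance and (F1),
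\[
D_{1/2}(X,\hat X|Y)=-2\log\int\sqrt{\phi q},
\qquad
N(\hat X-X|Y)\le\Big(1+\frac1d\E\|V\|^2\Big)N(X|Y).
\]
Let $\gamma=\eta(P)-1\in(0,1)$, and let $q_0$ be the density of $\gN(0,\gamma I)$. Then $\int\sqrt{\phi q_0}=e^{-P/2}$ by (F2) and \eqref{eq:quadratic}.

Since $\gamma\ne1$, the functions $1$, $\|x\|^2$ and $\sqrt{\phi/q_0}$ are linearly independent on the unit ball. So there is a bounded function $g$, supported on that ball, with
\[
\int g=0,\qquad\int\|x\|^2g=-1,\qquad\int\sqrt{\phi/q_0}\;g=1.
\]
For small $\varepsilon>0$, the function $q=q_0+\varepsilon g$ is a density, and
\[
\int\sqrt{\phi q}=e^{-P/2}+\varepsilon/2+O(\varepsilon^2)>e^{-P/2}.
\]
The estimator is therefore feasible. It has $\E\|V\|^2=d\gamma-\varepsilon$, so $U(P)\le(\eta(P)-\varepsilon/d)N(X|Y)$.

\parbasic{Part 2.}
Here $\operatorname{Cov}X=I$, so $N(X_G|Y)=1$. Let $p$ be the density of $X$, and let $q$ be that of any feasible estimator. All error terms below refer to $d\to\infty$ and are uniform in $q$.

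For a rotation invariant vector $W$, polar coordinates give
\begin{equation}
\label{eq:polar}
h(W)=h(\|W\|^2)+\frac{d-2}{2}\E\log\|W\|^2+\log\frac{\pi^{d/2}}{\Gamma(d/2)}.
\end{equation}
With Stirling's formula $\Gamma(d/2)\sim\sqrt{4\pi/d}\,(\frac d{2e})^{d/2}$, this yields $h(X)=\frac d2\log(2\pi e)+O(\log d)$.

\emph{Truncating the estimator.}
Feasibility gives $\int(\sqrt q-\sqrt p)^2\le2(1-e^{-P/2})\le P$, and so $\|q-p\|_1\le2\sqrt P$. Since $q-2p\le2(\sqrt q-\sqrt p)^2$, the mass $\varepsilon=\int(q-2p)_+$ is at most $2P=1/d$. Put $q_1=\min(q,2p)/(1-\varepsilon)$. This is a density, and $q_1\le3p$ for $d\ge3$. Thus
\[
\KL(q_1\|p)\le\int\frac{(q_1-p)^2}{p}\le2\|q_1-p\|_1\le4\varepsilon+4\sqrt P=o(1).
\]
Let $X_1\sim q_1$ be independent of $X$, and set $Z=X_1-X$. The density $q$ is a mixture in which $q_1$ has weight $1-\varepsilon$. Conditioning on the mixture component gives
\begin{equation}
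\label{eq:mix}
h(\hat X-X)\ge(1-\varepsilon)h(Z)+\varepsilon h(X)\ge\Big(1-\frac1d\Big)h(Z)+\frac1dh(X).
\end{equation}

\emph{Rotating the error.}
Let $Q$ be an independent, uniformly distributed orthogonal matrix. Let $\nu$ be the law of the difference of two independent copies of $X$. Since $\nu$ is rotation invariant,
\[
h(QZ)-h(Z)=I(Q;QZ)\le\KL(\operatorname{law}(Z)\|\nu)\le\KL(q_1\|p)=o(1).
\]

\emph{Computing the entropy.}
Let $R=\|X\|$ and $R_1=\|X_1\|$, and let $\omega$ be the cosine of the angle between $X$ and $X_1$. Then $\omega$ is independent of $(R,R_1)$. It has density $c_d(1-\omega^2)^{(d-3)/2}$ with $c_d\sim\sqrt{d/(2\pi)}$, and $\E\omega^2=1/d$.

We have $\|Z\|^2=(R-R_1)^2+2RR_1(1-\omega)$ and $RR_1\ge r:=d-1/d$. Hence
\[
h(\|Z\|^2)\ge h(\|Z\|^2\,|\,R,R_1)\ge h(\omega)+\log(2r),
\qquad
\|Z\|^2\ge2r(1-\omega).
\]
Put $L=-\E\log(1-\omega^2)\ge1/d$. Then $h(\omega)=-\log c_d+\frac{d-3}2L$, and $\E\log(1-\omega)=-L/2$ by symmetry. Applying \eqref{eq:polar} to $QZ$, for $d\ge4$,
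\[
h(QZ)\ge\frac d2\log(2\pi r)-\log\big(c_d\Gamma(d/2)\big)+\frac{d-4}4L
\ge\frac d2\log(4\pi e)-\frac{\log2}2+\frac14-o(1).
\]
Substituting into \eqref{eq:mix} gives $h(\hat X-X)\ge\frac d2\log(4\pi e)-\log2+\frac14-o(1)$. Since $q$ was arbitrary,
\[
\frac d2\log\frac{U(P)}2\ge\frac14-\log2-o(1).
\]
On the other hand, $P=1/(2d)$ gives $s\sim1/d$ in \eqref{eq:s}, so $\frac d2\log(\eta(P)/2)\to-\frac12$. Therefore
\[
\liminf_{d\to\infty}\;d\log\frac{U(P)}{\eta(P)}\ge\frac32-2\log2>0.11,
\]
which proves the claim. \qed

\section{Proof of Theorem~\ref{thm:general}}

\parbasic{Upper bound.}
Let $X'$ be a fresh posterior sample. Independently, let $\xi$ equal $1$ with probability $e^{-P}$ and $\varepsilon>0$ otherwise. The estimator $\hat X=\mu_Y+\xi(X'-\mu_Y)$ has $q_y\ge e^{-P}p_y$, so it is feasible. Its error has conditional covariance $(1+\E\xi^2)\Sigma_y$. Apply (F1) and let $\varepsilon\to0$.

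\parbasic{Lower bound.}
We fix $y$ and drop it from the notation. Thus $X\sim p$ and $\hat X\sim q$ are independent. We show that $\int\sqrt{pq}\ge e^{-D/2}$ implies
\begin{equation}
\label{eq:goal}
\frac2d\big(h(X-\hat X)-h(X)\big)\ge\log(1+e^{-K}),
\qquad K=\sqrt{8D/d}+18D.
\end{equation}
Since $K$ is increasing and concave in $D$, the right side is decreasing and convex in $D$. Averaging over $y$ with Jensen's inequality then proves the theorem.

Convolving $p$ and $q$ with the same Gaussian does not decrease $\int\sqrt{pq}$, by the Cauchy--Schwarz inequality. By (F4), we may therefore assume that both have been convolved in this way. In particular, $\log p$ and $\log q$ are integrable under both laws.

\emph{Step 1: a symmetrizing weight.}
Let $M(x,x')=p(x)q(x')$ be the density of $(X,\hat X)$, and let $M^*(x,x')=M(x',x)$. Define
\[
m=\iint\frac{MM^*}{M+M^*},
\qquad
w=\frac1m\,\frac{M^*}{M+M^*}.
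\]
Inside expectations, $w$ is evaluated at $(X,\hat X)$. We have $0<w<1/m$, and $wM$ is a probability density that is symmetric in its two arguments. Swapping the arguments turns $w$ into $1/m-w$, so the mean of $w$ under $wM$ is $1/(2m)$. By Cauchy--Schwarz,
\[
2m\ge\Big(\iint\sqrt{MM^*}\Big)^2=\Big(\int\sqrt{pq}\Big)^4\ge e^{-2D}.
\]
Together with Jensen's inequality, these facts give
\begin{equation}
\label{eq:w}
\E w=1,\qquad1\le\E w^2=\frac1{2m}\le e^{2D},\qquad\E[w\log w]\le\log\E w^2\le2D.
\end{equation}
Set $t=1/(1+e^K)$. Then $t\le\frac12e^{-K/2}\le\frac12e^{-2D}\le m\le\frac12$. Hence $\lambda=tw$ lies in $(0,1)$ and has mean $t$.

\emph{Step 2: transport, following \cite{rioul}.}
By (F5), write $X=\Phi(G_1)$ and $-\hat X=\Psi(G_2)$, with $G_1,G_2$ independent standard Gaussian vectors. The rotated vectors
\[
V_1=\sqrt{1-t}\,G_1+\sqrt t\,G_2,\qquad V_2=-\sqrt t\,G_1+\sqrt{1-t}\,G_2
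\]
are again independent and standard Gaussian. For fixed $V_2$, the map $V_1\mapsto X-\hat X$ has a lower triangular Jacobian with positive diagonal, so it is injective. Thus
\begin{align*}
h(X-\hat X)\ge h(X-\hat X|V_2)&=h(G_1)+\E\log\det\big(\sqrt{1-t}\,\Phi'(G_1)+\sqrt t\,\Psi'(G_2)\big),\\
h(X)&=h(G_1)+\E\log\det\Phi'(G_1).
\end{align*}
For $a,b>0$, concavity of the logarithm with weights $1-\lambda$ and $\lambda$ gives
\[
\log\big(\sqrt{1-t}\,a+\sqrt t\,b\big)\ge\log a+\lambda\log\frac ba+H(\lambda)+\frac{(1-\lambda)\log(1-t)+\lambda\log t}2.
\]
Apply this to the $d$ pairs of diagonal entries, sum, and take expectations. By (F5),
\[
\log\frac{\det\Psi'(G_2)}{\det\Phi'(G_1)}=-\log\frac{q(\hat X)}{p(X)}-\Delta,
\qquad\Delta=\frac{\|G_2\|^2-\|G_1\|^2}2.
\]
We obtain
\begin{equation}
\label{eq:key}
h(X-\hat X)-h(X)\ge\frac d2H(t)-d\big(H(t)-\E H(tw)\big)-t\,\E\Big[w\log\frac{q(\hat X)}{p(X)}\Big]-t\,\E[w\Delta].
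\end{equation}

\emph{Step 3: the three subtracted terms.}
For the first, \eqref{eq:w} and $\log x\le x-1$ give
\[
H(t)-\E H(tw)=t\,\E[w\log w]+\E\Big[(1-tw)\log\frac{1-tw}{1-t}\Big]\le2tD+\frac{t^2\Var w}{1-t}\le4tD.
\]
The last step uses $\frac t{1-t}\Var w\le2m\Var w=1-2m\le2D$.

For the second, the symmetry of $wM$ lets us replace $\log q(\hat X)$ with $\log q(X)$. Then (F3) gives
\[
\E\Big[w\log\frac{q(\hat X)}{p(X)}\Big]=\E\Big[w\log\frac{q(X)}{p(X)}\Big]\le2D+\log\E\frac{q(X)}{p(X)}=2D.
\]

For the third, we claim that $\E[w\Delta]\le\sqrt{2d}\,(\sqrt D+2D)$. The variable $\Delta$ has mean $0$ and variance $d$, and $\E e^{\theta\Delta}=(1-\theta^2)^{-d/2}$ for $|\theta|<1$. If $D\le\frac14$, the claim follows from Cauchy--Schwarz:
\[
\E[w\Delta]\le\sqrt{d\Var w}\le\sqrt{d(e^{2D}-1)}\le\sqrt{d(2D+4D^2)}.
\]
If $D>\frac14$, take $\theta=1/\sqrt{2d}$, so that $\log\E e^{\theta\Delta}\le d\theta^2=\frac12\le\sqrt D$. The claim then follows from (F3) with $F=\theta\Delta$.

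Substituting the three bounds into \eqref{eq:key}, we conclude that
\begin{align*}
\frac2d\big(h(X-\hat X)-h(X)\big)
&\ge H(t)-t\Big(\sqrt{8D/d}+\Big(8+\frac4d+\frac{4\sqrt2}{\sqrt d}\Big)D\Big)\\
&\ge H(t)-tK=\log(1+e^{-K}).
\end{align*}
This is \eqref{eq:goal}. \qed

\section{Proof of Corollary~\ref{cor:repair}}

Let $s$ be as in \eqref{eq:s}. The lower bound follows from Theorem~\ref{thm:general}, because $\eta(P)-1=e^{-2s}\le e^{-\sqrt{8P/d}}$.

For the upper bound we compare $1+e^{-P}$ with $\eta(P)$. The case $d=1$ is trivial, since $1+e^{-P}\le2<e^2\eta(P)$. Let $d\ge2$ and $0<v\le1$. Apply (F3) with a uniform random sign $\sigma$, $w=1+v\sigma$ and $F=s\sigma$. Since $\E[w\log w]\le\E w^2-1=v^2$, we get
\begin{equation}
\label{eq:legendre}
vs\le v^2+\log\cosh s=v^2+P/d.
\end{equation}
If $s\le P/2$, then $1+e^{-P}\le\eta(P)$. Taking $v=4/d$ in \eqref{eq:legendre} shows that this is the case whenever $d\ge4$ and $P\ge16/d$. If $s>P/2$, then
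\[
\frac{1+e^{-P}}{\eta(P)}=\frac{e^{-P/2}\cosh(P/2)}{e^{-s}\cosh s}\le e^{s-P/2}\le e^{2/d},
\]
where the last step is \eqref{eq:legendre} with $v=2/d$. \qed

\end{document}
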